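\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{A Scalar Proof of the Error Bound in Fault-Tolerant Control of
Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Dong bounded the mean square estimation error of a fault-tolerant
quantum control loop in terms of a solution $P$ of a linear matrix
inequality. This note gives a simpler proof, for classical faults that are
bounded together with their derivatives and initial states with finite second
moments. The proof compares the derivatives of two scalar functions. For $P>0$
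it needs no covariance matrix, no stability argument and no limit, and it
shows that the bound holds from an explicit finite time onward. The companion
stability theorem is proved under a strict Lyapunov inequality. An example
shows that the original statements fail if positivity and strictness are
simply omitted.
\end{abstract}

\textbf{Index Terms---} Linear quantum stochastic system, fault-tolerant
control, estimation error, linear matrix inequality.

\section{Introduction}\label{sec:intro}
A quantum feedback loop is exposed both to quantum noise and to classical
faults in the equipment that drives it. Quantum filtering in the presence of
faults was studied in \cite{GDP16}. Coherent $H^\infty$ control of linear
quantum systems was developed in \cite{JNP08} and extended to Markovian jump
faults in \cite{Liu22}. For bounded additive faults, Wang and Dong \cite{WD}
proposed a controller built on a reduced-order estimator. Their design rests
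on \cite[Theorem 2]{WD}, in which a solution $P$ of a linear matrix inequality
(LMI) bounds the asymptotic mean square estimation error. Their proof, the
only one we know, derives a differential inequality for the symmetrized
covariance matrix, integrates it in the semidefinite order, and passes to the
limit using a Hurwitz property. Its closest predecessor is Yamamoto's analysis
of a robust observer \cite{Yama06}, which also compares the symmetrized
covariance matrix with a solution of a Lyapunov inequality.

Here we follow a single observable $p^Tz$, where $z$ is the closed-loop state
and $p$ solves an adjoint equation. With $\bar B$ the input matrix in the LMI,
the second moment of $p^Tz$ grows at rate at most $\|\bar B^Tp\|^2$, while a
weighted version of $p^TPp$ grows at least at that rate. Subtraction gives the
theorem. For $P>0$ it gives more, since the bound then holds after a finite
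time. Pairing the state with an adjoint solution is a classical device, known
from duality in filtering \cite{Astrom} and from support functions of
reachable sets \cite{KV97}. Absorbing a bounded input by completing a square
is standard for invariant ellipsoids \cite{LMI}, \cite{ANP96}, and is also
done, in matrix form, in \cite{WD}. Our contribution is to combine these
devices with weights that make the other steps unnecessary.

Two statements in \cite{WD} need correction. Theorem~2 there places no sign
condition on $P$ and is false without a further hypothesis. We prove it both
for $P>0$, which the design problem of \cite{WD} requires, and under the
Hurwitz property on which the original proof relies. Theorem~1 there, on mean
square stability, assumes a non-strict inequality although its proof needs a
strict one. It is also false as printed, and we prove it under a condition
implied by the strict inequality.

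Section \ref{sec:pre} fixes notation and recalls the quantum It\^o rule.
Section \ref{sec:model} describes the closed loop. The proofs are in Section
\ref{sec:main}, an example accounting for the two corrections is in Section
\ref{sec:example}, and Section \ref{sec:conclusion} closes the note.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\langle\cdot\rangle$ for expectation over the quantum state and any classical
randomness. Thus $\langle X^2\rangle\geq0$ for self-adjoint $X$. A matrix is
Hurwitz if its eigenvalues have negative real parts. The matrices $\Theta$,
$\Theta_w$, $\Theta_y$ are block diagonal, with each block equal to
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\subsection{Linear quantum stochastic systems and physical realizability}
A linear quantum stochastic system \cite{JNP08} has the form
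\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
where the matrices are real, the entries of $x$ are self-adjoint, and $w$
collects vacuum field quadratures with $dw\,dw^T=(I+i\Theta_w)dt$. Physical
realizability means that
\begin{gather}
A\Theta+\Theta A^T+B\Theta_wB^T=0,\nonumber\\
B\Theta_wD^T=-\Theta C^T,\qquad D\Theta_wD^T=\Theta_y.\label{eq:pr}
\end{gather}
These conditions will be needed only in the example.

We use one fact from quantum stochastic calculus \cite{HP84}. Let $X$ and $m$
be adapted self-adjoint processes with locally bounded second moments, and let
$dX=m\,dt+b^Tdw$ with $b$ real, deterministic and continuous. Then
$\langle X^2\rangle$ is locally absolutely continuous and, almost everywhere,
\begin{equation}\label{eq:ito}
\frac{d}{dt}\langle X^2\rangle=\langle Xm+mX\rangle+\|b\|^2.
\end{equation}
This is the It\^o rule $d(X^2)=X\,dX+dX\,X+(dX)^2$ in the vacuum state, where
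the stochastic integrals have mean zero, together with $b^T\Theta_wb=0$.

\section{Model Description and Problem Formulation}\label{sec:model}
The plant of \cite{WD}, with fault $f$ and control $u$, is
\begin{align}
dx&=Ax\,dt+B_w\,dw+B_u(u\,dt+dv)+B_ff\,dt,\nonumber\\
dy&=Cx\,dt+D\,dw,\label{eq:plant}
\end{align}
where $w$ and $v$ are independent vacuum fields. Homodyne detection yields
$y_m=Gy$, with $G\Theta_yG^T=0$. Order the variables as
$x=[x_{uo}^T\ x_o^T]^T$, where $x_o$ consists of the commuting observables to
be estimated, and partition the plant matrices accordingly. Put
$\hat C=[C_2\ 0]$ and
\[
\hat A=\begin{bmatrix}A_{22}&B_{f2}\\0&0\end{bmatrix},\quad
\hat B_w=\begin{bmatrix}B_{w2}\\0\end{bmatrix},\quad
\hat B_u=\begin{bmatrix}B_{u2}\\0\end{bmatrix}.
\]
The vector $\xi=[x_o^T\ f^T]^T$, of dimension $\hat n$, is estimated and fed
back through
\begin{align*}
d\hat\xi&=\hat A\hat\xi\,dt+\hat B_uu\,dt+L(dy_m-G\hat C\hat\xi\,dt),\\
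u&=K\hat\xi,\qquad K=[K_x\ K_f].
\end{align*}
With $e=\xi-\hat\xi$, $z=[x^T\ e^T]^T$, $w_e=[w^T\ v^T]^T$ and $h=\dot f$, the
closed loop is
\begin{equation}\label{eq:loop}
dz=(\bar Az+\bar B_ff+\bar B_hh)\,dt+\bar B_w\,dw_e,
\end{equation}
where $E=[A_{21}^T\ 0]^T-LGC_1$ and
\begin{align*}
\bar A&=\begin{bmatrix}A+[0\ \ B_uK_x]&-B_uK\\
{[E\ \ 0]}&\hat A-LG\hat C\end{bmatrix},\\
\bar B_w&=\begin{bmatrix}B_w&B_u\\ \hat B_w-LGD&\hat B_u\end{bmatrix},\quad
\bar B_f=\begin{bmatrix}B_f+B_uK_f\\0\end{bmatrix}.
\end{align*}
The matrix $\bar B_h=[0\ I]^T$ feeds $h$ into the fault component of $e$. Our
proofs use only the form \eqref{eq:loop}, and not these block formulas.

\begin{assumption}\label{as}
The fault is a real classical signal that commutes with $z$ and satisfies
$\|f(t)\|\leq\alpha$ and $\|\dot f(t)\|\leq\beta$, where $\alpha,\beta>0$. The
fields are independent of $(f,z(0))$, and $z(0)$ has finite second moments.
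\end{assumption}

This is the setting of \cite{WD}, with the usual conventions on the initial
state made explicit. By variation of constants, $z$ has locally bounded second
moments, so \eqref{eq:ito} applies to real linear combinations of its entries.

Let $\bar B=[\sqrt2\alpha\bar B_f\ \ \sqrt2\beta\bar B_h\ \ \bar B_w]$. The
problem is to bound the error $e$, given a real symmetric matrix $P$ with
\begin{equation}\label{eq:lmi}
\begin{bmatrix}\bar AP+P\bar A^T+4P&\bar B\\ \bar B^T&-I\end{bmatrix}\leq0.
\end{equation}
The lower right $\hat n\times\hat n$ block of $P$ is denoted by $Y_2$.
Condition \eqref{eq:lmi} is the same as
\begin{equation}\label{eq:lyap}
W:=\bar AP+P\bar A^T+4P+\bar B\bar B^T\leq0,
\end{equation}
because its quadratic form at $[a^T\ b^T]^T$ is $a^TWa-\|b-\bar B^Ta\|^2$.

\section{Main Results}\label{sec:main}
The theorems are numbered as in \cite{WD}. Theorem \ref{th:error} is the error
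bound, and its proof does not use Theorem \ref{th:stab}.

\begin{definition}[\cite{WD}]\label{def}
Let $S>0$ and $g(t)=\langle z(t)^TSz(t)\rangle$. We call \eqref{eq:loop}
\emph{mean square bounded stable} with respect to $S$ if there are $c,\tau>0$
such that $g(t)\leq\ee^{-ct}g(0)+\tau/c$ for all $t\geq0$.
\end{definition}

\begin{theorem}\label{th:stab}
Let Assumption \ref{as} hold. If $S>0$ and $\bar A^TS+S\bar A<0$, then
\eqref{eq:loop} is mean square bounded stable with respect to $S$. In
particular, this is so if the condition of \cite[Theorem 1]{WD},
\begin{equation}\label{eq:ric}
\bar A^TS+S\bar A+S\bar B_h\bar B_h^TS+S\bar B_f\bar B_f^TS\leq0,
\end{equation}
holds strictly.
\end{theorem}

\begin{IEEEproof}
Choose $c>0$ with $\bar A^TS+S\bar A\leq-2cS$, and put
$\phi=\bar B_ff+\bar B_hh$. Summing \eqref{eq:ito} over the entries of
$S^{1/2}z$ gives
\[
\dot g\leq-2cg+2\langle\phi^TSz\rangle+\Tr(\bar B_w^TS\bar B_w).
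\]
Since $\langle(cz-\phi)^TS(cz-\phi)\rangle\geq0$, the middle term is at most
$cg+c^{-1}\langle\phi^TS\phi\rangle$. As $\phi$ is bounded,
$\dot g\leq-cg+\tau$ for a constant $\tau>0$. Multiply by $\ee^{ct}$ and
integrate.
\end{IEEEproof}

\begin{theorem}\label{th:error}
Let Assumption \ref{as} hold, and let $P$ be a real symmetric solution of
\eqref{eq:lmi}.
\begin{enumerate}
\item[(i)] If $P>0$, choose $\kappa\geq1$ with
$\langle(b^Tz(0))^2\rangle\leq\kappa\,b^TPb$ for all real $b$. Then
\[
\langle e(t)^Te(t)\rangle\leq\Tr(Y_2)\quad
\text{for all }t\geq\tfrac13\ln\kappa.
\]
\item[(ii)] If $\bar A+2I$ is Hurwitz, then, with no sign assumption on $P$,
\[
\limsup_{t\to\infty}\,\langle e(t)^Te(t)\rangle\leq\Tr(Y_2).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $t\geq0$ and a real vector $a$. For $0\leq s\leq t$ put
\[
p(s)=\ee^{(\bar A^T+I/2)(t-s)}a,\qquad X(s)=p(s)^Tz(s).
\]
Then $dX=(\delta-X/2)\,ds+p^T\bar B_w\,dw_e$, where
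$\delta=p^T(\bar B_ff+\bar B_hh)$. By the Cauchy--Schwarz inequality,
$\delta^2\leq2\alpha^2\|\bar B_f^Tp\|^2+2\beta^2\|\bar B_h^Tp\|^2$. So
\eqref{eq:ito} gives
\begin{align}
\frac{d}{ds}\langle X^2\rangle
&=\langle\delta^2-(X-\delta)^2\rangle+\|\bar B_w^Tp\|^2\nonumber\\
&\leq\|\bar B^Tp\|^2,\label{eq:slow}
\end{align}
whereas \eqref{eq:lyap} gives
\begin{align}
\frac{d}{ds}\big[\ee^{3(t-s)}p^TPp\big]
&=-\ee^{3(t-s)}p^T(\bar AP+P\bar A^T+4P)p\nonumber\\
&\geq\|\bar B^Tp\|^2.\label{eq:fast}
\end{align}
Subtract and integrate over $[0,t]$. With $b=p(0)$,
\begin{equation}\label{eq:key}
\langle(a^Tz(t))^2\rangle-a^TPa
\leq\langle(b^Tz(0))^2\rangle-\ee^{3t}b^TPb.
\end{equation}
In case (i) the right side is at most $(\kappa-\ee^{3t})b^TPb\leq0$. In case
(ii) it tends to zero, because $\ee^{3t/2}b=\ee^{(\bar A+2I)^Tt}a\to0$. Now
sum over the last $\hat n$ coordinate vectors $a$.
\end{IEEEproof}

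\begin{remark}
The constant $\kappa$ exists because $\langle(b^Tz(0))^2\rangle$ is a finite
quadratic form in $b$ and $P>0$. The conclusion is printed in \cite{WD} as
$\lim\langle ee^T\rangle\leq\Tr(Y_2)$, with a matrix on the left. That matrix
is Hermitian and positive semidefinite with trace $\langle e^Te\rangle$, so
$\langle ee^T\rangle\leq\langle e^Te\rangle I$. Theorem \ref{th:error}
therefore covers the inequality whether it is read for the trace or for the
matrix. It does not presuppose that the limit exists.
\end{remark}

\begin{remark}
Two choices account for the simplification. First, $X$ is one observable and
its equation does not contain $\bar Az$. There are no products of
non-commuting entries to symmetrize, and one scalar square replaces the matrix
inequalities of \cite[Lemmas 2 and 3]{WD}. Second, the fault uses only one of
the four units of damping in \eqref{eq:lyap}. The other three produce the
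factor $\ee^{3t}$ in \eqref{eq:key}, which overtakes the initial condition in
finite time. In \cite{WD} all four are spent on the fault, so the initial
condition must be removed by showing that $\bar A+2I$ is Hurwitz. A non-strict
Lyapunov inequality does not supply that property in general, and part (i)
does not need it.
\end{remark}

\begin{corollary}\label{cor}
Under Assumption \ref{as}, if $P>0$ satisfies \eqref{eq:lmi}, then
\eqref{eq:loop} is mean square bounded stable with respect to $S=P^{-1}$, with
$c=2$.
\end{corollary}

\begin{IEEEproof}
Multiplying \eqref{eq:lyap} by $S$ on both sides gives
$\bar A^TS+S\bar A\leq-4S$. Take $c=2$ in the proof of Theorem \ref{th:stab}.
\end{IEEEproof}

Thus $P>0$ and \eqref{eq:lmi} give both stability and the error bound. The
additional matrix inequality imposed in \cite[Corollary 1 and Problem 1]{WD}
is needed for neither.

\section{An Illustrative Example}\label{sec:example}
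Let $\mu\geq0$, $\nu>0$ and $\sigma=\sqrt{(\mu+\nu)/2}$. In \eqref{eq:plant}
take one oscillator, with $x_{uo}=x_1$, $x_o=x_2$ and
\begin{gather*}
A=-\diag(\mu,\nu),\quad B_w=-\sigma I,\quad B_u=C=\sigma I,\\
D=I,\quad B_f=[0\ \ 1]^T,\quad G=[0\ \ 1].
\end{gather*}
Conditions \eqref{eq:pr} hold with input matrix $[B_w\ B_u]$ and feedthrough
$[D\ 0]$. The gains $K=0$ and $L=\sigma^{-1}[\nu\ \ \nu^2]^T$ give
\[
\bar A=\diag(-\mu,H),\qquad
H=\begin{bmatrix}-\nu&0&0\\0&-2\nu&1\\0&-\nu^2&0\end{bmatrix},
\]
with $\bar B_f=[0\ 1\ 0\ 0]^T$ and $\bar B_h=[0\ 0\ 0\ 1]^T$. Every eigenvalue
of $H$ equals $-\nu$. Put $F=\bar A+2I$ and $M=\bar B\bar B^T+I$.

\textbf{Case 1} ($\mu,\nu>2$). The matrix $F$ is Hurwitz, and
\[
P=\int_0^\infty\ee^{Fs}M\ee^{F^Ts}ds>0
\]
gives $W=-I$. Theorem \ref{th:error} and Corollary \ref{cor} apply.

\textbf{Case 2} ($\mu=0$, $\nu=1$). Now $-F$ is Hurwitz, and
\[
P=-\int_0^\infty\ee^{-Fs}M\ee^{-F^Ts}ds<0
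\]
again gives $W=-I$. So \eqref{eq:lmi} holds with $\Tr(Y_2)<0$, and
\eqref{eq:lmi} alone cannot imply the error bound.

For the same parameters, let $Z>0$ solve $H^TZ+ZH=-I$ and put
$S=\diag(1,\epsilon Z)$. The left side of \eqref{eq:ric} is
\[
\diag\big(0,\ -\epsilon I+\epsilon^2Z\,\diag(1,0,1)\,Z\big),
\]
which is negative semidefinite for small $\epsilon>0$. However,
$dx_1=(dv_1-dw_1)/\sqrt2$, so \eqref{eq:ito} gives
$g(t)\geq\langle x_1(t)^2\rangle\geq t$. The non-strict inequality
\eqref{eq:ric} therefore does not imply mean square bounded stability.

\section{Conclusion}\label{sec:conclusion}
The error bound of Wang and Dong follows from the two scalar inequalities
\eqref{eq:slow} and \eqref{eq:fast}. Under Assumption \ref{as}, a positive
definite solution of their LMI guarantees the bound after an explicit finite
time, and it guarantees mean square bounded stability without further
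conditions.

\end{document}
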